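# Last-Iterate Convergence of Reward Transformation Regret Minimization to Exact Extensive-Form Perfect Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash equilibrium of an imperfect-information game may prescribe poor play after a mistake. Extensive-Form Perfect Equilibrium (EFPE) excludes such play by giving every action probability at least $\epsilon$ and letting $\epsilon$ tend to zero. Ren et al. (2025) proposed Reward Transformation Counterfactual Regret Minimization (RTCFR) for this problem. Their last-iterate theorem keeps $\epsilon$ fixed, gives no overall rate, and needs infinitely many iterations between two updates of the reference strategy.

We remove these three restrictions for RTCFR+. We keep its regret update, renew the reference at random times, and lower $\epsilon$ gradually. In every two-player zero-sum game with perfect recall, and for every regularization weight, the whole sequence of behavioral strategies then converges almost surely to the set of exact EFPEs. In a game with $S$ sequences, $\epsilon_t\propto t^{-\alpha}$ is admissible for $0<\alpha\le 1/(200S)$ and gives polynomial rates for the strategies that end the phases. The order $1/S$ is optimal for these dynamics. We also show that the adaptive perturbation rule of Ren et al. can stay bounded away from the unique EFPE.

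## 1 Introduction

Nash Equilibrium (NE) places few restrictions on behavior at information sets that equilibrium play does not reach. Selten [21] addressed this with trembles. Each action must be played with a small positive probability, and an *Extensive-Form Perfect Equilibrium (EFPE)* is a limit of equilibria as the trembles vanish. An equilibrium for a fixed tremble $\epsilon$ is called an $\epsilon$-EFPE.

Large games are commonly solved by Counterfactual Regret Minimization (CFR) [24] with Regret Matching+ (RM+) [22]. The classical guarantees concern average strategies. *Reward Transformation (RT)* [17] aims to make the current strategy converge instead. It divides the run into phases, penalizes deviation from a reference strategy in each phase, and takes the final strategy of a phase as the next reference.

Ren et al. [18] combine RT, CFR and trembles. Their main theorem asserts asymptotic last-iterate convergence of RTCFR to an $\epsilon$-EFPE for fixed $\epsilon$. As they note, it requires the length of every phase to tend to infinity. They also propose an adaptive rule for lowering $\epsilon$, but their theorems do not cover a changing perturbation. A changing perturbation is harder to handle: the target moves, while the reach probabilities and the incentives that distinguish an EFPE from other equilibria vanish as powers of $\epsilon$.

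In this paper, we prove that RTCFR+, the RM+ version of their method, converges to exact EFPE with finite phases of random length. Let $S$ be the number of sequences in the game.

- **Exact EFPE (Theorem 8, the main result).** If $\epsilon_t$ decreases to zero no faster than $t^{-1/(200S)}$, in the sense of Definition 7, all iterates converge almost surely to the EFPE set. At the ends of phases, exploitability and maximum information set regret are $O(\epsilon_t)$. The schedule $\epsilon_t\propto1/(1+\log t)$ works in every game.
- **Optimality (Theorem 5 and Corollary 9).** The exponent cannot exceed order $1/S$.
- **Fixed perturbation (Theorem 4).** For constant $\epsilon$, the iterates converge to a single $\epsilon$-EFPE, and their squared distances to the equilibrium set are summable.

These results hold for every RT weight and zero initial regrets. They use no step size, prediction, averaging or uniqueness assumption. To our knowledge, this is the first proof that the iterates of a regret-matching method converge to exact EFPE.

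## 2 Related Work

### 2.1 Last-Iterate Convergence Algorithms

Cai et al. [5] prove last-iterate convergence for extragradient and smoothed variants of RM+ using the Minty condition. Nguyen et al. [15] and Li and Huang [12] obtain last-iterate guarantees for predictive variants. These results concern NE and do not select a refinement.

Among regularization methods, Abe et al. [1] analyze mirror descent with a reference renewed at finite intervals, for monotone games and suitable step sizes. The closest work on regret matching is by Meng et al. [13], who prove that CFR+ converges in a perturbed game with a sequence-form regularizer. Both the reference and the perturbation are fixed in that theorem. Ren et al. [18, 19] add the RT term locally at each information set, and analyze the sequence of references under the assumption that every phase is solved exactly. We use their local term, but we never need a phase to be solved.

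We borrow three ideas. Replacing an outer loop by a coin flip comes from variance reduction [10]. The monotonicity of the regret norm is exploited in [2, 23]. Subtracting the equilibrium regret vector when bounding the growth of this norm follows Meng et al. [13].

### 2.2 Nash Equilibrium Refinement Algorithms

Exact refinements of zero-sum games can be computed by linear programming [6, 14]. Our Lemma 2 uses an observation from that literature: the determinants of a perturbed program are polynomials in $\epsilon$. Farina et al. [7] and Kroer et al. [11] give iterative methods for a fixed perturbation.

Bernasconi et al. [3] obtain last-iterate convergence to EFPE with optimistic mirror descent, by solving a sequence of games in which regularization and perturbation are tuned to vanish together. We treat regret matching with an arbitrary constant regularization weight, and determine the order of the fastest admissible polynomial decay.

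## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for Euclidean distance to a set, and $[\cdot]^+$ for the coordinatewise positive part. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the game and the RT weight $\mu$. They may change from line to line and do not depend on $\epsilon$.

### 3.2 Extensive-Form Games and Sequence-Form Strategies

A *game* is a finite two-player zero-sum extensive-form game with perfect recall and positive chance probabilities. Player $i$ has information sets $\mathcal I_i$ and sequences $\Sigma_i=\{\emptyset\}\cup\{Ia:I\in\mathcal I_i,\ a\in A(I)\}$. The parent sequence of $I$ is $pI$. We write $J\succ I$ if $J$ strictly follows $I$ and belongs to the same player. Put
$$n=|\mathcal I_1|+|\mathcal I_2|,\qquad S=|\Sigma_1|+|\Sigma_2|,\qquad A_{\max}=\max_I|A(I)|,$$
and let $d$ be the largest number of decisions of one player along a path.

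A behavioral profile $x$ lies in $Y=\prod_I\Delta^{A(I)}$. Its sequence form is given by $q[\emptyset]=1$ and $q[Ia]=q[pI]x[Ia]$. Player 1 receives $q_1^\top Uq_2$.

### 3.3 Nash Equilibrium and Refinements

The *exploitability* of a profile is $\max_{q_1'}q_1'^\top Uq_2-\min_{q_2'}q_1^\top Uq_2'$. An NE is a profile with exploitability zero. Throughout, $0<\epsilon\le1/(2A_{\max})$. The perturbed game $\Gamma^\epsilon$ restricts both players to $x[Ia]\ge\epsilon$.

**Definition 1 ($\epsilon$-EFPE and EFPE).** An $\epsilon$-EFPE is an NE of $\Gamma^\epsilon$. The EFPE set $\mathcal E$ consists of the limits, in behavioral strategies, of $\epsilon_j$-EFPEs with $\epsilon_j\to0$.

As in [18], trembles are uniform. Every element of $\mathcal E$ is perfect in Selten's sense. Convergence in behavioral strategies implies convergence in sequence form, and also controls play at unreached information sets.

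### 3.4 Counterfactual Values

Let $\ell=Uq_2$ for player 1 and $\ell=-U^\top q_1$ for player 2. The counterfactual values $v_I=v_I(x)$ satisfy
$$v[Ia]=\ell[Ia]+\sum_{J:\,pJ=Ia}\langle v_J,x_J\rangle. \tag{1}$$
Let $\pi(I)$ be the total reach probability of $I$ contributed by chance and the opponent. The *maximum information set regret* [18] of a fully mixed profile is
$$r^{\max}(x)=\max_I\frac{\max_av[Ia]-\langle v_I,x_I\rangle}{\pi(I)}.$$

## 4 RTCFR+ with Random Phases in Perturbed Games

This section defines the dynamics and bounds how well they track the equilibria of a changing perturbed game. Proofs are in the appendices.

### 4.1 Regret Minimization in Perturbed Coordinates

Following [7, 18], we describe a profile of $\Gamma^\epsilon$ by coordinates $y\in Y$:
$$x^\epsilon(y)_I=\epsilon\mathbf 1+\tau_Iy_I,\qquad \tau_I=1-\epsilon|A(I)|\ge\tfrac12.$$
Let $E^\epsilon\subseteq Y$ be the nonempty compact set of coordinates of $\epsilon$-EFPEs. Put $F^\epsilon_I(y)=\tau_Iv_I(x^\epsilon(y))$ and $\mu_I=\mu\tau_I^2\in[\mu/4,\mu]$. For a reference with coordinates $z$, the instantaneous regret of RTCFR is
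$$g_I^\epsilon(y,z)=u_I-\langle u_I,y_I\rangle\mathbf 1,\qquad u_I=F_I^\epsilon(y)+\mu_I(z_I-y_I). \tag{2}$$
This is the regret in Algorithm 1 of [18], written in coordinates. In particular, the RT term is not passed to parent sequences.

> **Algorithm 1: RTCFR+ with random phases**
>
> **Input:** RT weight $\mu>0$ and perturbations $\epsilon_1\ge\epsilon_2\ge\cdots$.
>
> Set $R^1=0$, and let $y^1=z^0$ be uniform. For $t=1,2,\dots$:
>
> 1. Draw an independent coin $\chi_t\in\{0,1\}$ with mean $p_t=1/(1+\sqrt t)$.
> 2. If $\chi_t=1$, begin a new phase with $z^t=y^t$. Otherwise set $z^t=z^{t-1}$.
> 3. Play $x^t=x^{\epsilon_t}(y^t)$ and compute $g^t=g^{\epsilon_t}(y^t,z^t)$.
> 4. Set $R^{t+1}=[R^t+g^t]^+$.
> 5. For every $I$, set $y_I^{t+1}=R_I^{t+1}/\|R_I^{t+1}\|_1$, or uniform if $R_I^{t+1}=0$.

Both players update simultaneously and use the same coin. The cost of an iteration is linear in the size of the tree. When $\chi_t=1$, we call $t$ a *reset time*. The strategy at a reset time is the final strategy of the preceding phase, which is what the algorithm of [18] outputs.

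Let $\mathcal F_t$ be generated by $\chi_1,\dots,\chi_{t-1}$. We allow $\epsilon_t$ to be any $\mathcal F_t$-measurable choice, so perturbations may be adaptive.

### 4.2 Tracking Perturbed Equilibria

Define the residual $\rho^\epsilon(y)=\|[g^\epsilon(y,y)]^+\|$. Let $\kappa(\epsilon)$ be the least $\kappa\ge1$ such that $\operatorname{dist}(y,E^\epsilon)\le\kappa\rho^\epsilon(y)$ on $Y$.

**Lemma 2 (Polynomial Error Bound).** The number $\kappa(\epsilon)$ is finite for every $\epsilon$, and $\kappa(\epsilon)=O(\epsilon^{-S-d})$ as $\epsilon\to0$.

We call $k\ge d$ a *conditioning exponent* of the game if $\kappa(\epsilon)=O(\epsilon^{-k})$ as $\epsilon\to0$. By Lemma 2, $k=2S$ is always one.

Let $\tilde g^t$ be obtained from $g^t$ by zeroing the coordinates where $R^t=0$ and $g^t\le0$. These coordinates have no effect on the update. Define
$$D_t=\operatorname{dist}(y^t,E^{\epsilon_t}),\qquad f_t=\|y^t-z^{t-1}\|,\qquad G_t=\|\tilde g^t\|.$$

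**Theorem 3 (Tracking Bound).** Condition on a history in $\mathcal F_{t_0}$. Let $T\ge t_0$, $P\ge1$ and $\vartheta\in\{0,1\}$. Suppose that on every continuation, for $t_0\le t\le T+1$,
$$\epsilon_t-\epsilon_{t+1}\le\vartheta/t,\qquad \max\{\kappa(\epsilon_t),\epsilon_t^{-d}\}\le P.$$
Then, with $C$ depending only on the game, $\mu$ and $t_0$,
$$\mathbb E\sum_{t\le T}\big(D_t^2+f_t^2+G_t^2\big)\le CP^{12}(1+\vartheta\log T).$$

The case $\vartheta=0$ yields the conclusion of the main theorem of [18] for a run whose phases are all finite.

**Theorem 4 (Last-Iterate Convergence for a Fixed Perturbation).** For every game, every $\mu>0$ and constant $\epsilon_t=\epsilon$, we have $\mathbb E\sum_{t\ge1}D_t^2<\infty$. Almost surely, the cumulative regrets stay bounded and $x^t$ converges to a single $\epsilon$-EFPE.

## 5 Vanishing Perturbation for RTCFR+ in Solving Exact EFPE

This section first shows that the perturbation cannot be lowered quickly. It then proves that a speed limit of the same order suffices.

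### 5.1 Challenges of Rapidly Vanishing Perturbations

**Theorem 5 (Failure under Fast Decay).** Fix $\mu>0$, $B>0$ and an integer $m\ge1$. There is a game with $S=4m+8$ whose unique EFPE plays a certain action with probability one, and which has the following property. Whatever the reset times, every run with $\sum_t\epsilon_t^m\le B$ plays that action with probability at most $3/4$ at all times.

The adaptive rule of [18] uses phases of a fixed length. At the start of a phase, it multiplies both $\epsilon$ and a threshold $\delta$ by $\gamma\in(0,1)$ if $r^{\max}<\delta$.

**Corollary 6 (Failure of the Proportional Threshold).** Fix the phase length, $\gamma$, $\mu$, and initial values with $\epsilon\le1/4$ and $\delta/\epsilon\ge200\mu$. There is a game in which RTCFR+ with regrets (2) and this rule stays bounded away from the unique EFPE.

Every setting in the hyperparameter table of [18] that specifies $\mu$ satisfies these conditions. In the example, $r^{\max}(x^t)\to0$. The corollary is therefore consistent with their experiments, but it shows that this metric does not certify perfection.

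### 5.2 Slowly Vanishing Perturbations

**Definition 7 ($\alpha$-Slow Schedule).** A nonincreasing, possibly adaptive, schedule is *$\alpha$-slow* if $\epsilon_t\to0$ almost surely and $t^\alpha\epsilon_t$ is nondecreasing from some deterministic time on.

**Theorem 8 (Last-Iterate Convergence of RTCFR+ to Exact EFPE).** Consider any game, any conditioning exponent $k$ of it, and any $\mu>0$. Run Algorithm 1 with an $\alpha$-slow schedule, where $0<\alpha\le1/(100k)$. Almost surely:

1. Along the whole sequence of iterates, $\operatorname{dist}(x^t,\mathcal E)\to0$.
2. At every reset time, and at all but $O(\sqrt T)$ of the times $t\le T$,
$$D_t=O(t^{-3/16}),\qquad r^{\max}(x^t)=O(\epsilon_t),\qquad \operatorname{dist}(x^t,\mathcal E)=O(\epsilon_t^\theta),$$
and the exploitability of $x^t$ in the unperturbed game is $O(\epsilon_t)$.

Here $\theta\in(0,1]$ depends only on the game, and $\theta=1$ if the $\epsilon$-EFPE is unique for all small $\epsilon$. The implied constants may depend on the run.

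The proof combines two estimates. Theorem 3 shows that inaccurate iterates are so rare that the coin eventually never selects one as a reference. A stability estimate that is uniform in $\epsilon$ then prevents the iterates from leaving an accurate reference.

**Corollary 9 (Optimal Order of Decay).** Fix $\mu>0$ and let $\epsilon_t=\epsilon_1t^{-\alpha}$ with $\alpha>0$.

1. If $\alpha\le1/(200S)$, Algorithm 1 converges almost surely to $\mathcal E$ in every game with at most $S$ sequences.
2. If $S\ge12$ and $\alpha>4/(S-11)$, it fails to do so in some such game.

Moreover, $\epsilon_t=\epsilon_1/(1+\log t)$ gives convergence in every game, whereas no predetermined schedule with $\epsilon_t=O(t^{-\alpha})$ does.

*Proof.* The positive statements follow from Theorem 8 with $k=2S$, since the logarithmic schedule is $\alpha$-slow for every $\alpha>0$. The negative statements follow from Theorem 5 with $m\alpha>1$. For item 2, take $m=\lfloor(S-8)/4\rfloor\ge(S-11)/4$. ∎

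## 6 Conclusion and Future Work

RTCFR+ converges to exact EFPE with its original regret update, finite phases and any constant RT weight, provided that the perturbation vanishes slowly. Over games with $S$ sequences, the largest admissible polynomial exponent is $\Theta(1/S)$.

Our analysis covers simultaneous RM+ updates and random phase lengths, and we have not optimized its constants. It does not cover alternating updates or deterministic phases. We also leave open whether the iterates select a single EFPE when there are several, and whether the depth of the game can replace $S$ in the speed limit.

## A Basic Estimates and Proof of Lemma 2

### A.1 Counterfactual values

Let $w_I^\epsilon(y)\in[\epsilon^d,1]$ be the value of $q[pI]$ under $x^\epsilon(y)$. The maps $w$, $F$ and $g$ are polynomial in $(\epsilon,y,z)$. They are therefore bounded and Lipschitz with a constant $C$. We omit the superscript $\epsilon$ when it is fixed.

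We use the standard decomposition behind CFR [13, 24]. For any vector $\ell$, with $v$ defined by (1),
$$\langle\ell,q_i'-q_i\rangle=\sum_{I\in\mathcal I_i}q_i'[pI]\,\langle v_I,x_I'-x_I\rangle. \tag{3}$$
To see this, multiply (1) by $q_i'[Ia]$ and sum. This shows that the right side of (3) equals $\langle\ell,q_i'\rangle$ minus a quantity independent of $x'$. Taking $x'=x$ identifies that quantity.

For $y^*\in E^\epsilon$ and $y,y'\in Y$, identity (3) gives
$$\sum_Iw_I(y^*)\langle F_I(y),y_I^*-y_I\rangle\ge0, \tag{4}$$
$$g(y^*,y^*)\le0, \tag{5}$$
$$\operatorname{Exp}^\epsilon(y)\le\sqrt n\,\rho^\epsilon(y), \tag{6}$$
$$\|q(y)-q(y')\|\le C\sum_Iw_I(y')\|y_I-y_I'\|, \tag{7}$$
where $\operatorname{Exp}^\epsilon$ is exploitability in $\Gamma^\epsilon$. Indeed:

- The sum in (4) equals $q_1^{*\top}Uq_2-q_1^\top Uq_2^*\ge0$.
- Inequality (5) follows by deviating at one information set, since $w_I>0$.
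- Inequality (6) follows from $\operatorname{Exp}^\epsilon(y)=\max_{y'}\sum_Iw_I(y')\langle g_I(y,y),y_I'\rangle$.
- Inequality (7) follows by taking $\ell$ to be a coordinate vector.

### A.2 Regret Matching+

Consider one information set, with $R=\|R\|_1y$ and $\langle g,y\rangle=0$. Let $R'=[R+g]^+$ and $\Delta=R'-R$. Since $\langle R',\Delta-g\rangle=0$ and $\langle R,g\rangle=0$,
$$\|R'\|^2-\|R\|^2=2\langle g,\Delta\rangle-\|\Delta\|^2\in\big[0,\|\tilde g\|^2\big]. \tag{8}$$
The lower bound uses $g_a\Delta_a\ge\Delta_a^2$. The upper bound uses $\langle g,\Delta\rangle=\langle\tilde g,\Delta\rangle$. Hence each $N_I^t=\|R_I^t\|$ is nondecreasing, and
$$\|R^t\|^2\le\sum_{s<t}G_s^2\le Ct. \tag{9}$$

For a distribution $y^*$, define $\varphi(R,y^*)=\|R\|\|y^*\|-\langle R,y^*\rangle\ge0$. Expanding the square and using $2\|y\|\|y^*\|\le\|y\|^2+\|y^*\|^2$ gives
$$\varphi(R,y^*)=\frac{\|R\|\|y^*\|}{2}\left\|\frac y{\|y\|}-\frac{y^*}{\|y^*\|}\right\|^2\le\frac{\|R\|_1}{2}\|y-y^*\|^2. \tag{10}$$
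Since $\Delta\ge g$ and $\|y^*\|\le1$,
$$\varphi(R',y^*)\le\varphi(R,y^*)+\|R'\|-\|R\|-\langle g,y^*\rangle. \tag{11}$$
For another nonnegative vector $\bar R=\|\bar R\|_1\bar y$, the calculation in (10) also gives
$$\|R-\bar R\|^2\le(\|R\|-\|\bar R\|)^2+\|R\|_1\|\bar R\|_1\|y-\bar y\|^2. \tag{12}$$

### A.3 Proof of Lemma 2

We use Hoffman's bound in the following form [9, 16]. If $\{\xi:H\xi\le b\}$ is nonempty, its distance from any $\xi$ is at most $\|[H\xi-b]^+\|/\sigma$. Here $\sigma$ is the minimum of the smallest singular value of $H_0$, over submatrices $H_0$ formed by linearly independent rows of $H$.

Take variables $q_1\in\mathbb R^{\Sigma_1}$ and $\lambda\in\mathbb R^{\mathcal I_2}$. For $s\in\Sigma_2$, put $h_s=(U^\top q_1)[s]+\sum_{J:\,pJ=s}\lambda_J$. Consider the flow constraints on $q_1$ together with
$$q_1[Ia]\ge\epsilon q_1[pI],\qquad \lambda_J\le\tau_Jh_{Jb}+\epsilon\sum_{a\in A(J)}h_{Ja},\qquad h_\emptyset\ge\operatorname{val}(\Gamma^\epsilon), \tag{13}$$
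for all $Ia\in\Sigma_1$ and $Jb\in\Sigma_2$.

For a perturbed strategy $q_1$, backward induction gives the coordinatewise largest $\lambda$ satisfying the middle constraints. For this $\lambda$, the number $h_\emptyset$ is the payoff of $q_1$ against a best response in $\Gamma^\epsilon$. Thus the solution set of (13) projects onto the optimal strategies of player 1. Moreover, this pair $(q_1,\lambda)$ violates at most the last constraint, and by at most $\operatorname{Exp}^\epsilon(y)$ when $q_1=q_1(y)$.

The coefficient matrix has at most $S$ columns, and its entries are affine in $\epsilon$. For each set of at most $S$ rows, $\det(H_0H_0^\top)$ is a nonnegative polynomial of degree at most $2S$. It either vanishes identically or is at least $c\epsilon^{2S}$ for small $\epsilon$. All singular values are at most $C$, so $\sigma\ge c\epsilon^S$ for small $\epsilon$. Also, $\sigma>0$ for every $\epsilon$.

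The same argument applies to player 2. Finally, the map from sequence form to coordinates is $C\epsilon^{-d}$-Lipschitz, because $q[pI]\ge\epsilon^d$. Combining these facts with (6) proves the lemma. ∎

## B Proof of Theorem 3

The proof has four steps. We bound the regrets $G_t$ by the displacements $f_t$, show that the displacements dissipate a potential, account for the motion of the equilibrium set, and sum. Constants in this appendix may depend on $t_0$.

**Step 1: Regrets are controlled by displacements.** We prove
$$\mathbb E\sum_{t\le T}G_t^2\le C\Big(1+\vartheta\log T+\mathbb E\sum_{t\le T}f_t^2\Big). \tag{14}$$

First consider a scalar recursion $R_{s+1}=[R_s+g_s]^+$. For any number $\bar g$, put $\xi_s=g_s-\bar g$. We claim that for $1\le j<t$,
$$|\tilde g_t|\le|\xi_t|+\max_{1\le l\le j}\frac1l\sum_{s=t-l}^{t-1}|\xi_s|+\frac{|R_t-R_{t-j}|}{j}. \tag{15}$$
There are three cases in which $\tilde g_t\ne0$.

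- If $g_t>0$, then $\sum_{s=t-j}^{t-1}g_s\le R_t-R_{t-j}$ gives the required upper bound on $\bar g$.
- If $g_t<0$ and $R_s>0$ for all $t-j<s\le t$, this relation is an equality and gives the required lower bound on $\bar g$.
- If $g_t<0$, $R_t>0$, and $R$ last vanished at time $t-l$ with $l<j$, then $\sum_{s=t-l}^{t-1}g_s=R_t>0$. Hence $-\bar g\le l^{-1}\sum_{s=t-l}^{t-1}|\xi_s|$.

This proves (15). We will also use the discrete Hardy–Littlewood inequality [8]: for every square-summable sequence,
$$\sum_t\Big(\sup_{l\ge1}\frac1l\sum_{s=t-l}^{t-1}|\xi_s|\Big)^2\le4\sum_s\xi_s^2. \tag{16}$$

Let $B_j=\{t\le T:j^2\le t<(j+1)^2\}$ and $W_j=B_{j-1}\cup B_j$. Fix $j$ with $36\le j\le\sqrt T$ and $b:=(j-1)^2\ge t_0$. Then $|W_j|\le4j$, and $p_s\le1/j$ on $W_j$.

The total movement of the reference during $W_j$ is $K_j=\sum_{s\in W_j}\chi_sf_s$. Since $f_s$ is $\mathcal F_s$-measurable, the terms $(\chi_s-p_s)f_s$ are martingale differences. Therefore
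$$\mathbb EK_j^2\le2\,\mathbb E\Big(\sum_{W_j}p_sf_s\Big)^2+2\,\mathbb E\sum_{W_j}p_sf_s^2\le\frac{10}j\,\mathbb E\sum_{W_j}f_s^2. \tag{17}$$

Put $\bar z=z^{b-1}$ and $\bar g=g^{\epsilon_b}(\bar z,\bar z)$. For $s\in W_j$, we have $\|z^s-\bar z\|\le K_j$, $\|y^s-\bar z\|\le f_s+K_j$ and $\epsilon_b-\epsilon_s\le C\vartheta/j$. Hence
$$\|g^s-\bar g\|\le C(f_s+K_j+\vartheta/j).$$
For $t\in B_j$, we have $t-j\in W_j$. By (8), (9) and (12),
$$\|R^t-R^{t-j}\|^2\le\sum_{W_j}G_s^2+Cj^2(f_t+f_{t-j}+K_j)^2.$$

Square (15) and sum over coordinates and over $t\in B_j$. Apply (16) with $\xi$ set to zero outside $W_j$. This gives
$$\sum_{B_j}G_t^2\le C\Big(\sum_{W_j}f_s^2+jK_j^2+\frac\vartheta j\Big)+\frac{3(2j+1)}{j^2}\sum_{W_j}G_s^2.$$
The last coefficient is at most $1/4$, and each time belongs to at most two sets $W_j$. Take expectations, use (17), sum over $j$, and move the last term to the left. The omitted initial times contribute a constant. This proves (14).

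**Step 2: Dissipation of a potential.** For $y^*\in E^{\epsilon_t}$, let $\|\xi\|_*^2=\sum_Iw_I(y^*)\mu_I\|\xi_I\|^2$, with the coefficients evaluated at $\epsilon_t$. Define
$$V_t(y^*)=\sum_Iw_I(y^*)\varphi(R_I^t,y_I^*)+\frac{\sqrt t}2\|z^{t-1}-y^*\|_*^2,\qquad V_t=\min_{y^*\in E^{\epsilon_t}}V_t(y^*).$$
Let $\widetilde V_t(y^*)$ be the same expression with $R^{t+1},z^t$ in place of $R^t,z^{t-1}$. Put $m_t=\sum_I(N_I^{t+1}-N_I^t)\ge0$.

By (2) and (4),
$$\sum_Iw_I(y^*)\langle g_I^t,y_I^*\rangle\ge\tfrac12\big(\|z^t-y^t\|_*^2+\|y^t-y^*\|_*^2-\|z^t-y^*\|_*^2\big).$$
The right side vanishes when $\chi_t=1$. With $\Lambda=\|y^t-y^*\|_*^2-\|z^{t-1}-y^*\|_*^2$, its conditional expectation is
$$\tfrac12(1-p_t)\big(\|z^{t-1}-y^t\|_*^2+\Lambda\big).$$
The reference term of the potential changes in conditional expectation by $\frac12\sqrt t\,p_t\Lambda$. Since $\sqrt t\,p_t=1-p_t$, the two terms containing $\Lambda$ cancel when we apply (11). Using $1-p_t\ge1/2$, $\mu_I\ge\mu/4$ and $w_I\ge1/P$, we obtain
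$$\mathbb E[\widetilde V_t(y^*)\mid\mathcal F_t]\le V_t(y^*)+\mathbb E[m_t\mid\mathcal F_t]-\frac{\mu}{16P}f_t^2. \tag{18}$$

Next, $\rho^{\epsilon_t}(y^t)\le G_t+Cf_t$, because $\|z^t-y^t\|\le f_t$. Evaluating the potential at an equilibrium nearest to $y^t$, and using (9) and (10), gives
$$D_t^2\le CP^2(G_t^2+f_t^2),\qquad V_t\le C\sqrt t\,(D_t^2+f_t^2). \tag{19}$$

**Step 3: Motion of the equilibrium set.** Let $y^*$ attain $V_t$, and suppose $t\ge P^2$. By (5), $\rho^{\epsilon_{t+1}}(y^*)\le C\vartheta/t$. Hence some $y^{**}\in E^{\epsilon_{t+1}}$ satisfies $\|y^{**}-y^*\|\le C\vartheta P/t$.

By (10), $\widetilde V_t(y^*)$ is a weighted sum of squared distances to the centers $y_I^*/\|y_I^*\|$ and $y_I^*$. The weights are
$$\tfrac12w_I(y^*)\|y_I^*\|N_I^{t+1}\qquad\text{and}\qquad\tfrac12\sqrt t\,w_I(y^*)\mu_I,$$
and each is at most $C\sqrt t$.

Now replace $(y^*,\epsilon_t,\sqrt t)$ by $(y^{**},\epsilon_{t+1},\sqrt{t+1})$. Each center moves by at most $C\vartheta P/t$. Each weight grows by a factor of at most $1+CP^2/t$, since $w_I\ge1/P$, $\|y_I^*\|\ge A_{\max}^{-1/2}$ and $\mu_I\ge\mu/4$. The triangle inequality yields
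$$V_{t+1}\le(1+CP^2/t)\Big(\widetilde V_t(y^*)^{1/2}+C\vartheta Pt^{-3/4}\Big)^2.$$

Let $\eta_t=c_0P^{-3}t^{-1/2}$, where $c_0\in(0,1]$ is chosen below. Choose $C_0\ge1$, depending on $c_0$, so that $CP^2/t\le\eta_t$ for all $t\ge t_1:=\max\{t_0,\lceil C_0P^{10}\rceil\}$. The inequality $(a+b)^2\le(1+\eta_t)a^2+(1+1/\eta_t)b^2$ then gives
$$V_{t+1}\le(1+3\eta_t)\widetilde V_t(y^*)+\frac{C\vartheta P^5}{c_0t}\qquad(t_1\le t\le T). \tag{20}$$

**Step 4: Summation.** Put $X=\mathbb E\sum_{t\le T}(G_t^2+f_t^2)$. If $t_1>T$, the theorem is immediate because all summands are bounded. Otherwise, (18)–(20) give, for $t_1\le t\le T$,
$$\frac\mu{16P}\mathbb Ef_t^2\le\mathbb EV_t-\mathbb EV_{t+1}+4\,\mathbb Em_t+\frac{Cc_0}P\mathbb E(G_t^2+f_t^2)+\frac{C\vartheta P^5}{c_0t},$$
where $C$ does not depend on $c_0$.

We have $V_{t_1}\le C\sqrt{t_1}$. By (9) and Jensen's inequality, $\mathbb E\sum_{t\le T}m_t\le\sqrt{nX}$. Sum the last display, bound the times before $t_1$ trivially, and apply (14):
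$$X\le Cc_0X+C\Big(t_1+P\sqrt{t_1}+P\sqrt X+\frac{\vartheta P^6\log T}{c_0}\Big).$$
Choose $c_0$ with $Cc_0\le1/4$, and use $CP\sqrt X\le X/4+C^2P^2$. It follows that $X\le CP^{10}(1+\vartheta\log T)$. The first inequality in (19), valid for $t\ge t_0$, completes the proof. ∎

## C Proof of Theorem 4

Apply Theorem 3 with $t_0=1$, $\vartheta=0$ and $P=\max\{\kappa(\epsilon),\epsilon^{-d}\}$, and let $T\to\infty$. We obtain $\mathbb E\sum_t(D_t^2+f_t^2+G_t^2)<\infty$. Thus, almost surely, $D_t\to0$, $f_t\to0$, and $R^t$ is bounded. Also, $\mathbb E\sum_tm_t<\infty$.

For fixed $y^*\in E^\epsilon$, put $Z_t=V_t(y^*)/\sqrt t\ge0$. Since $Z_{t+1}\le\widetilde V_t(y^*)/\sqrt t$, inequality (18) gives
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+\mathbb E[m_t\mid\mathcal F_t].$$
A nonnegative adapted sequence satisfying such an inequality with almost surely summable nonnegative errors converges almost surely [20]. Since $R^t$ is bounded, $\|z^t-y^*\|_*^2$ converges almost surely.

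This holds simultaneously on a countable dense subset of $E^\epsilon$. The functions $y^*\mapsto\|z^t-y^*\|_*^2$ are uniformly Lipschitz, so it holds for every $y^*\in E^\epsilon$. Take $y^*$ to be a cluster point of $z^t$, which lies in $E^\epsilon$ because $D_t,f_t\to0$. The limit is then zero. Hence $z^t\to y^*$ and $y^t\to y^*$. ∎

## D Proof of Theorem 5 and Corollary 6

**Step 1: The game.** Put $M=2^{m+5}\mu$ and $\eta=\min\{M/2,\mu/(2B)\}$. Only player 1 moves. At the root she chooses $a$ or $b$. Each choice leads to a chain of nodes $0,\dots,m$, at which she may stop or continue.

In chain $a$, stopping at node $j$ pays $-Mj$, and continuing at node $m$ pays $-M(m+1)$. Chain $b$ differs only at node $m$, where stopping pays $-Mm+\eta$ and continuing pays $-M(m+2)$. Counting both empty sequences, $S=4m+8$.

At every chain node, stopping is better than continuing by at least $M/2$, regardless of later play. If all chain nodes continue with probability $e$, the value of $b$ minus that of $a$ is
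$$H(e)=e^m\big((1-e)\eta-eM\big)\le\eta e^m.$$
This is positive for small $e>0$. The unique EFPE therefore chooses $b$ and always stops.

**Step 2: The dynamics.** Write $\tau=1-2\epsilon_t\ge1/2$. At a chain node, the advantage of stopping in the vector $u_I$ of (2) is at least $\tau M/2-2\mu\tau^2>0$. So stopping receives positive regret in the first iteration, and continuing never does. From time 2 on, all chain nodes continue with probability exactly $\epsilon_t$.

Let $s_t$ and $\zeta_t$ be the $b$-coordinates of $y^t$ and $z^t$ at the root. The root regrets are $(-s_t\beta_t,(1-s_t)\beta_t)$, where
$$\beta_1=\tau H(1/2)\le-4\mu,\qquad \beta_t=\tau H(\epsilon_t)+2\mu\tau^2(\zeta_t-s_t)\quad(t\ge2).$$
After the first iteration, the root regret has norm at least $2\mu$. By (8), this remains true.

If $\beta_t\le0$, then $s_{t+1}\le s_t$. Suppose $\beta_t>0$. The identity
$$\|R'\|_1(y'-y)=R'-R+(\|R\|_1-\|R'\|_1)y$$
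gives $\|R'\|_1\|y'-y\|_1\le2\|R'-R\|_1\le2\beta_t$. Hence $s_{t+1}-s_t\le\beta_t/(2\mu)$. In both cases,
$$s_{t+1}\le\max\{s_t,\zeta_t\}+\frac{\eta\epsilon_t^m}{2\mu}.$$
Since $\zeta_t\in\{s_t,\zeta_{t-1}\}$, induction gives $s_t\le\frac12+\frac{\eta B}{2\mu}\le\frac34$. The probability of $b$ under $x^t$ is a convex combination of $s_t$ and $1/2$. This proves Theorem 5.

**Step 3: The adaptive rule.** Let $T$ be the phase length and $\epsilon^0$ the initial perturbation. Take $m=1$ and $B=T\epsilon^0/(1-\gamma)$, so that $M=64\mu$ and all payoffs lie in $[-3M,0]$.

From time 2 on, the information set regret is at most $3M\epsilon$ at a chain node and at most $|H(\epsilon)|\le M\epsilon$ at the root. The rule keeps $\delta/\epsilon$ constant, so $r^{\max}\le192\mu\epsilon<\delta$. Every test from the second phase on therefore succeeds, and $\sum_t\epsilon_t\le B$. Theorem 5 applies. ∎

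## E Proof of Theorem 8

We first prove a stability estimate whose constant does not deteriorate as $\epsilon\to0$.

**Lemma 10 (Stability Uniform in the Perturbation).** There is $c>0$ such that, for every $\epsilon$ and $y^*\in E^\epsilon$, some weights $\omega_I\in(0,2]$ satisfy
$$\sum_I\omega_I\langle g_I^\epsilon(y,y^*),y_I^*\rangle\ge c\|y-y^*\|^2\qquad\text{for all }y\in Y.$$

*Proof.* Put $\xi=y-y^*$, $w_I=w_I(y^*)$ and $W=\sum_Iw_I\|\xi_I\|^2$. Let
$$h_I=\langle g_I(y,y^*),y_I^*\rangle=-\langle F_I(y),\xi_I\rangle+\mu_I\|\xi_I\|^2.$$
By (4), $\sum_Iw_Ih_I\ge\mu W/4$. By (5), $\langle F_I(y^*),\xi_I\rangle\le0$, so
$$h_I\ge\frac\mu8\|\xi_I\|^2-\frac2\mu\|F_I(y)-F_I(y^*)\|^2.$$
By (1), $F_I$ is a polynomial in $\epsilon$, the opponent's sequence-form strategy, and the coordinates $y_J$ with $J\succ I$. By (7), $\|q(y)-q(y^*)\|^2\le CW$. Hence, for a constant $K>0$ independent of $\epsilon$,
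$$h_I\ge\frac\mu8\|\xi_I\|^2-K\Big(W+\sum_{J\succ I}\|\xi_J\|^2\Big).$$

Let $d_I\in\{1,\dots,d\}$ count the player's decisions up to and including $I$. Put $\beta=\min\{1,\mu/(16Kn)\}$ and $b_I=\beta^{d+1-d_I}$. Then $b_I\le\beta$, and $b_I\le\beta b_J$ whenever $J\succ I$. Therefore
$$\sum_Ib_Ih_I\ge\frac\mu{16}\sum_Ib_I\|\xi_I\|^2-\frac\mu{16}W.$$
The weights $\omega_I=w_I+b_I$ give the claim with $c=\mu\beta^d/16$. ∎

The proof of the theorem has three steps: accuracy of the references, rates, and convergence inside the phases.

**Step 1: Accuracy of the references.** Choose $\bar\epsilon$ such that $\kappa(\epsilon)\le C\epsilon^{-k}$ for $\epsilon\le\bar\epsilon$. Take $t_0$ beyond the deterministic time in Definition 7, and condition on a history with $\epsilon_{t_0}\le\bar\epsilon$. There are countably many such histories as $t_0$ varies, and almost every run has one of them. It therefore suffices to argue under this conditioning.

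For $t\ge t_0$, we have $\epsilon_t\ge\epsilon_{t_0}(t_0/t)^\alpha$ and $\epsilon_t-\epsilon_{t+1}\le1/t$. Theorem 3 applies with $P=O(T^{1/100})$ and gives
$$\mathbb E\sum_{t\le T}(D_t^2+f_t^2+G_t^2)=O(T^{0.12}\log T).$$
Since $0.12<1/8$, summing over dyadic intervals shows that
$$Z=\sum_tt^{-1/8}(D_t^2+f_t^2+G_t^2)$$
has finite expectation. As $D_t$ is $\mathcal F_t$-measurable and $p_t\le t^{-1/2}$, we also have $\mathbb E\sum_{t\ge t_0}\chi_tt^{3/8}D_t^2\le\mathbb EZ$.

Let $r(t)$ be the last reset time not exceeding $t$. For large $t$, the probability that $t-r(t)>t^{2/3}$ is at most $\exp(-t^{2/3}/(1+\sqrt t))$, which is summable. Almost surely, therefore,
$$\sum_{s\le t}(f_s^2+G_s^2)=O(t^{1/8}),\qquad t-r(t)=O(t^{2/3}),\qquad D_{r(t)}=O(t^{-3/16}). \tag{21}$$
Moreover, at most $Z\sqrt T$ times $t\le T$ have $D_t>t^{-3/16}$. From now on we fix a run with these properties and with $\epsilon_t\to0$.

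**Step 2: Rates.** Consider the times at which $D_t=O(t^{-3/16})$, as identified in Step 1. By (5), $\rho^{\epsilon_t}(y^t)\le CD_t$. Since $\alpha(d+1)\le1/50$, both quantities are $O(\epsilon_t^{d+1})$.

Every unperturbed strategy is within $O(\epsilon_t)$ of a perturbed one. Hence (6) bounds the unperturbed exploitability by $O(\epsilon_t)$. Next, $|v[Ia]|\le C\pi(I)$ and $x_I^t=\epsilon_t\mathbf 1+\tau_Iy_I^t$ imply
$$\max_av[Ia]-\langle v_I,x_I^t\rangle\le\rho^{\epsilon_t}(y^t)+C\epsilon_t\pi(I).$$
Since $\pi(I)\ge c\epsilon_t^d$, we obtain $r^{\max}(x^t)=O(\epsilon_t)$.

Let $\psi(\epsilon)=\max_{y\in E^\epsilon}\operatorname{dist}(y,\mathcal E)$. By compactness and Definition 1, $\psi(\epsilon)\to0$. The function $\psi$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero at $0^+$ is $O(\epsilon^\theta)$ for some $\theta\in(0,1]$ [4]. Thus
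$$\operatorname{dist}(x^t,\mathcal E)\le C\epsilon_t+D_t+\psi(\epsilon_t)=O(\epsilon_t^\theta).$$

Suppose now that the $\epsilon$-EFPE is unique for small $\epsilon$. Player 1's strategy is then part of an optimal vertex of the program that maximizes $h_\emptyset$ under the other constraints of (13). The set of $\epsilon$ for which a given basis is optimal is semialgebraic, so one basis is optimal for all small $\epsilon$. The same holds for player 2. The behavioral equilibrium is therefore a bounded rational function of $\epsilon$, and $\theta=1$. This proves item 2.

**Step 3: Convergence inside the phases.** Let $t$ be large, $r=r(t)$ and $z=y^r$. Let $y^*\in E^{\epsilon_r}$ be nearest to $z$. By (21),
$$\|z-y^*\|+(\epsilon_r-\epsilon_t)=O(t^{-3/16}). \tag{22}$$

Put $l=\lceil t^{1/4}\rceil$. We choose $s$ with $\max\{r,t-l\}\le s\le t$ and $\|y^s-z\|^2=O(t^{-1/8})$. If $r\ge t-l$, take $s=r$. Otherwise $f_j=\|y^j-z\|$ for $t-l<j\le t$, and the first bound in (21) provides such an $s$.

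By (9) and (21), $\|R^s\|=O(t^{1/16})$. Hence (10) and (22) give
$$\|y^s-y^*\|=o(1),\qquad \sum_I\varphi(R_I^s,y_I^*)=O(t^{-1/16}). \tag{23}$$

Let $Q=\sum_{j=s}^t\|y^j-y^*\|^2$. We show that $Q\to0$. For $s\le j\le t$, the reference is $z$, so (22) gives
$$\|g^j-g^{\epsilon_r}(y^j,y^*)\|=O(t^{-3/16}).$$
Both vectors are orthogonal to $y_I^j$ at every information set. Their difference thus has the same inner product with $y_I^*$ as with $y_I^*-y_I^j$. Lemma 10 and Young's inequality yield
$$\sum_I\omega_I\langle g_I^j,y_I^*\rangle\ge\frac c2\|y^j-y^*\|^2-O(t^{-3/8}).$$
Sum (11) with the weights $\omega_I$ over these at most $l+1$ times. Using (23),
$$\frac c2Q\le2\sum_I(N_I^{t+1}-N_I^s)+o(1). \tag{24}$$

It remains to bound the growth of each norm. If the nondecreasing sequence $N_I^j$ is bounded, then $N_I^{t+1}-N_I^s=o(1)$, because $s\to\infty$.

Otherwise $N_I^s\to\infty$. Put $\bar g=g_I^{\epsilon_r}(y^*,y^*)$, so that $\bar g\le0$ and $\langle\bar g,y_I^*\rangle=0$. By the identity in (8),
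$$(N_I^{j+1})^2-(N_I^j)^2\le\|g_I^j-\bar g\|^2+2\langle\bar g,R_I^{j+1}-R_I^j\rangle.$$
By (22), the squared terms sum to at most $CQ+o(1)$ over $s\le j\le t$. The linear terms telescope to at most
$$-2\langle\bar g,R_I^s\rangle=2\|R_I^s\|_1\langle\bar g,y_I^*-y_I^s\rangle\le CN_I^s\|y^s-y^*\|.$$
Dividing by $N_I^{t+1}+N_I^s\ge N_I^s$ gives
$$N_I^{t+1}-N_I^s\le\frac{CQ+o(1)}{N_I^s}+C\|y^s-y^*\|=o(1)(1+Q).$$

Substituting into (24) yields $Q\le o(1)(1+Q)$, so $Q\to0$. Finally,
$$\operatorname{dist}(x^t,\mathcal E)\le C\epsilon_t+\sqrt Q+\psi(\epsilon_r)\longrightarrow0,$$
which proves item 1. ∎
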